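# A Short Proof of a Corrected Limit Theorem for the Minimum Distance Weighted Likelihood Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract:** The main theorem of Kuchibhotla and Basu on the minimum distance weighted likelihood (MDWL) estimator asserts that their estimating equation has a strongly consistent, asymptotically normal root. We show by two examples that the normality assertion is false under the printed assumptions. We then give a short proof of the whole conclusion, for correct and misspecified models, after adding a bandwidth condition and a tail condition, neither of which can be dropped. We also assume an integrability condition, which is automatic for the usual disparities. The estimating function is linearized by a single application of the Efron–Stein inequality. At the model, this also gives a necessary and sufficient condition for the asserted limit law.

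**MSC 2010 subject classifications:** Primary 62F12; secondary 62F35, 62G07.

**Keywords and phrases:** Disparity, Weighted likelihood, Kernel density estimation, Trimming, Efron–Stein inequality.

## 1. Introduction

Beran (1977) showed that minimizing the Hellinger distance to a kernel density estimate gives an estimator that is both robust and efficient. Lindsay (1994) treated general disparities in discrete models, and Markatou et al. (1998) developed the related weighted likelihood equations. Kuchibhotla and Basu (n.d.), henceforth KB, joined the two approaches by writing the disparity as a trimmed sample average, whose gradient is a weighted likelihood score.

Theorem 3.4 of KB states that this gradient has a strongly consistent and asymptotically normal zero. Their argument, modelled on Lewbel (1997), expands the numerator and denominator of the weights separately and converts sample averages into integrals and back. It uses eleven intermediate results and three theorems of Yuan and Jennrich (1998). Most of the intermediate results are proved in a supplement, which we have not seen. Kuchibhotla and Basu (2017) study minimizers of general disparities, but we know of no other proof for the trimmed equation considered here.

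**The theorem cannot be proved as printed, because it is false.** Its assumptions allow a bandwidth so small that the noise in the density estimate creates a bias larger than $n^{-1/2}$. Off the model, they also fail to control the bias from trimming. We prove its full conclusion after adding conditions (S1) and (S2), which exclude these two failures. We also use an integrability condition (S3). It follows from the printed assumptions for all the usual disparities, and we do not show that it is indispensable for the others.

The proof rests on asking what happens when one observation is deleted. The estimating sum loses that observation's own term, and the neighbouring terms change through the density estimate. The two effects add up, in mean square, to a fixed function $\psi$ of the deleted observation. The Efron–Stein inequality then shows that the centred estimating function is a centred average of $\psi$, up to $o_p(n^{-1/2})$. This handles the linear and nonlinear terms together. No U-statistic theory, uniform rate for the density estimate on the line, or general theorem on estimating equations is needed.

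The closest precedent for the method is Moon et al. (2018). They use the Efron–Stein inequality to obtain variance bounds and a central limit theorem for plug-in divergence estimators, with densities bounded away from zero on a bounded support. The bias caused by a noisy density estimate is also known in related problems; see Tamura and Boos (1986), Delyon and Portier (2016) and Cattaneo and Jansson (2018). Our construction of the root is the usual inverse function argument, as in Foutz (1977) and Yuan and Jennrich (1998).

Section 2 sets up the estimating equation. Section 3 contains the assumptions and the proof. Section 4 gives the counterexamples, and Section 5 concludes.

## 2. Disparities and the Weighted Likelihood Equation

Let $X,X_1,X_2,\ldots$ be independent real random variables with distribution $G$ and density $g$. Let $\{f_\theta:\theta\in\Theta\subset\mathbb R^p\}$ be a family of densities. Write $\nabla$ and $\nabla_2$ for the gradient and Hessian in $\theta$, and put $u_\theta=\nabla\ln f_\theta$ and $\delta_\theta=g/f_\theta-1$.

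Let $C$ be convex and thrice differentiable, with $C(0)=C'(0)=0$ and $C''(0)=1$. The target $\theta_g$ minimizes the disparity $\int C(\delta_\theta)f_\theta\,dx$. The residual adjustment function $A(\delta)=(1+\delta)C'(\delta)-C(\delta)$ satisfies $A(0)=0$, $A'(0)=1$ and $A'\ge0$.

Given a bandwidth $h=h_n$ and a trimming level $\gamma=\gamma_n\downarrow0$, put

$$K_h(x)=\frac1hK\Big(\frac xh\Big),\qquad g_n(x)=\frac1n\sum_{j=1}^nK_h(x-X_j),\qquad \kappa_i=\mathbb 1\{g_n(X_i)>\gamma/2\}.$$

The MDWL estimating function is

$$\Psi_n(\theta)=\frac1n\sum_{i=1}^n\kappa_i\,\frac{A\big(g_n(X_i)/f_\theta(X_i)-1\big)+1}{g_n(X_i)}\,\nabla f_\theta(X_i).$$

We regard each summand as a function of the relative error $\varepsilon_i=g_n(X_i)/g(X_i)-1$. With $\delta_{\theta,t}=(1+t)(1+\delta_\theta)-1$,

$$\Psi_n(\theta)=\frac1n\sum_{i=1}^n\kappa_iH_\theta(X_i,\varepsilon_i),\qquad H_\theta(x,t)=\frac{A(\delta_{\theta,t}(x))+1}{(1+t)g(x)}\,\nabla f_\theta(x).$$

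We omit the subscript $\theta$ when $\theta=\theta_g$. On $\{g>0\}$ define

$$a=\frac{(A(\delta)+1)\nabla f}{g},\qquad \psi=A'(\delta)u,\qquad w=(1+\delta)^{1-\alpha}|u|,$$

with $\alpha$ as in (A1) below, and let

$$b=\psi-a,\qquad m=|a|+|\psi|+w,\qquad D_n=\{g\ge\gamma\},\qquad D_n^*=\{g\ge\gamma/4\}.$$

Here $|\cdot|$ is the Euclidean or operator norm. The letter $c$ denotes positive constants not depending on $n,x,t$ or $\theta$. Statements involving $n$ are meant for large $n$.

## 3. Asymptotic Results

Besides the classical limit theorems, we use two inequalities; see Boucheron et al. (2013, Chapters 2 and 3).

*Bernstein.* If the $Y_j$ are independent and centred, with $|Y_j|\le l$ and $\sum EY_j^2\le\sigma^2$, then $P(|\sum Y_j|>y)\le2\exp\{-y^2/(2\sigma^2+2ly/3)\}$ for $y>0$.

*Efron–Stein.* If $Z,Z_1,\ldots,Z_n$ are square integrable functions of $X_1,\ldots,X_n$, and $Z_j$ does not depend on $X_j$, then $E|Z-EZ|^2\le\sum_jE|Z-Z_j|^2$.

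### 3.1. Assumptions

We adopt the following conventions, which are tacit in KB. The kernel $K$ is a bounded probability density, and $f_\theta(x)$ is twice continuously differentiable in $\theta$. Differentiation under the integral sign at $\theta_g$ gives

$$\int\nabla f\,dx=0,\qquad\int\nabla_2f\,dx=0,\qquad\int A(\delta)\nabla f\,dx=0.\tag{3.1}$$

In particular, $Ea(X)=0$. In our notation, the assumptions of KB are as follows. We need (A6) and (A7) only at $\theta_g$.

**(A1)** $|A''(\delta)|(1+\delta)^\alpha\le M$ for all $\delta>-1$, for some constants $\alpha$ and $M$.

**(A2)** $\{f_\theta>0\}=\{g>0\}$ for all $\theta$.

**(A3)** $g$ has bounded first and second derivatives on $\mathbb R$.

**(A4)** $K$ is symmetric and compactly supported, $h\to0$ and $nh\to\infty$.

**(A5)** $h/\gamma\to0$, $\ n^{1/2}h^2/\gamma\to0$ and $nh\gamma^2/\ln(1/h)\to\infty$.

**(A6)** $\int_{D_n^c}A(\delta)\nabla f\,dx$ and $\int_{D_n^c}A'(\delta)|\nabla f|\,dx$ are $o(n^{-1/2})$, and $\int_{D_n^c}wg\,dx=O(1)$.

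**(A7)** $m\in L^q(G)$ for some $q>2$. (We use only $q=2$.)

**(A8)** For a compact neighbourhood $\Theta_0$ of $\theta_g$, the supremum over $\Theta_0$ of each of

$$\frac{|A(\delta_\theta)+1||\nabla_2f_\theta|}{g},\quad\frac{A'(\delta_\theta)|\nabla_2f_\theta|}{f_\theta},\quad(1+\delta_\theta)^{1-\alpha}|\nabla_2f_\theta|,\quad(1+\delta_\theta)^{1-\alpha}|u_\theta|^2$$

lies in $L^1(G)$. We call these suprema the four envelopes. For each $\theta\in\Theta_0$, the integrals $\int|A(\delta_\theta)\nabla_2f_\theta|\,dx$ and $\int A'(\delta_\theta)|u_\theta|^2g\,dx$ are finite.

**(A9)** $V=\operatorname{Var}\psi(X)$ is positive definite, and $B=\int A(\delta)\nabla_2f\,dx-\int A'(\delta)uu^\top g\,dx$ is nonsingular. (KB write "non-zero", but invert $B$.)

The supplementary conditions are these.

**(S1)** $\int_{D_n^*}m\,dx=o(n^{1/2}h)$.

**(S2)** $\int_{D_n^c}|A(\delta)+1||\nabla f|\,dx=o(n^{-1/2})$.

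**(S3)** $\sup_{\theta\in\Theta_0}\mathbb 1\{\delta_\theta>0\}A(2\delta_\theta+1)|\nabla_2f_\theta|/g$ lies in $L^1(G)$.

**Remark 3.1** Dominated convergence gives $\gamma\int_{D_n^*}m\,dx\to0$, so (S1) holds whenever $\liminf nh^2\gamma^2>0$. At the model, that is, when $g=f_{\theta_g}$, condition (S2) is already part of (A6).

**Remark 3.2** Condition (S3) follows from (A8) if $A(2\delta+1)\le c\{1+A(\delta)\}$ for $\delta\ge0$. This covers every bounded or concave $A$ and every power divergence. In particular it covers the likelihood, Hellinger, Pearson, symmetric chi-square and negative exponential disparities. For arbitrary $A$, it follows from (3.3) below with $t=1$, provided the third envelope is read with $\nabla_2f_\theta/f_\theta$ in place of $\nabla_2f_\theta$. That reading may be the intended one.

By (A1) and Taylor's theorem, for $-1/2\le t\le1$,

$$|A'(\delta_{\theta,t})-A'(\delta_\theta)|\le c(1+\delta_\theta)^{1-\alpha}|t|,\tag{3.2}$$

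$$|A(\delta_{\theta,t})-A(\delta_\theta)-A'(\delta_\theta)(1+\delta_\theta)t|\le c(1+\delta_\theta)^{2-\alpha}t^2.\tag{3.3}$$

### 3.2. The Estimating Function

Put $\eta=\gamma^{1/2}/2$ and $\nu=h^2+(nh)^{-1}$. For $i\ge2$, let $d_i=K_h(X_i-X_1)/\{ng(X_i)\}$ be the contribution of $X_1$ to $\varepsilon_i$. The first lemma contains all we need about the density estimate.

**Lemma 3.1.** *Assume (A3)–(A5).*

*(i) For $x\in D_n^*$, $\ |E[\varepsilon_1\mid X_1=x]|+E[\varepsilon_1^2\mid X_1=x]\le c\nu/g(x)$.*

*(ii) There are events $\Omega_n$, with $P(\Omega_n^c)=O(n^{-k})$ for every $k$, on which for all $i\le n$*

$$\mathbb 1_{D_n}(X_i)\le\kappa_i\le\mathbb 1_{D_n^*}(X_i)\qquad\text{and}\qquad\mathbb 1_{D_n^*}(X_i)|\varepsilon_i|\le\eta.$$

*(iii) For $v\in L^2(G)$, $\ U_n(v):=\sum_{i=2}^n\mathbb 1_{D_n}(X_i)v(X_i)d_i\to v(X_1)$ in mean square.*

*Proof.* By (A5), $\nu=o(\gamma^2)$ and $h\le n^{-1/4}$, whence $nh\gamma^2/\ln n\to\infty$. Let $L=\max(g,\gamma/4)$. Taylor's theorem and the symmetry of $K$ give, uniformly in $x$,

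$$K_h*g=g+O(h^2)\le2L,\qquad EK_h^2(x-X)\le cL(x)/h.\tag{3.4}$$

Given $X_1=x$, the variable $g_n(X_1)$ is $K(0)/(nh)$ plus $n-1$ independent terms bounded by $c/(nh)$. Its mean is $g(x)+O(\nu)$ and its variance is at most $cL(x)/(nh)$. This proves (i).

Since $\nu=o(\eta L)$ uniformly, Bernstein's inequality gives

$$P\big(|g_n(X_1)-g(X_1)|>\eta L(X_1)\mid X_1\big)\le2e^{-nh\eta^2L(X_1)/c}\le2e^{-nh\gamma^2/(16c)}.$$

Part (ii) follows by a union bound, with $\Omega_n=\{|g_n(X_i)-g(X_i)|\le\eta L(X_i)\text{ for all }i\le n\}$.

For (iii), let $T_nv=K_h*(\mathbb 1_{D_n}v)$. Given $X_1$, the sum $U_n(v)$ has independent terms and mean $(1-1/n)T_nv(X_1)$. By (3.4), its expected conditional variance is at most $cE|v(X)|^2/(nh\gamma)\to0$. It remains to show that $T_nv\to v$ in $L^2(G)$. By Jensen's inequality and (3.4),

$$\int|T_nv|^2g\,dx\le\int_{D_n}|v|^2(K_h*g)\,dx\le2\int|v|^2g\,dx.$$

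It therefore suffices to consider the dense class of continuous $v$ with compact support in $\{g>0\}$. For these, $T_nv\to v$ uniformly. □

The function $N(t)=(1+t)H(x,t)$ has $N(0)=a$ and, by (3.2), $N'(t)=\psi+O(w|t|)$. Since $\partial_tH=(N'-H)/(1+t)$, we obtain

$$|H(x,t)-a(x)|+|\partial_tH(x,t)-b(x)|\le c\,m(x)|t|,\qquad|t|\le1/2.\tag{3.5}$$

Let $\bar t$ be the point of $[-\eta,\eta]$ nearest to $t$. We continue $H$ linearly outside this interval by setting

$$H_n^*(x,t)=\mathbb 1_{D_n}(x)\{H(x,\bar t)+b(x)(t-\bar t)\}.$$

By (3.5), for $x\in D_n$ and all real $s,t$,

$$|H_n^*(x,t)-H_n^*(x,s)-b(x)(t-s)|\le c\,\eta\,m(x)|t-s|.\tag{3.6}$$

Define a deterministic bias and a tail term by

$$\beta_n=EH_n^*(X_1,\varepsilon_1),\qquad\tau_n=\frac1n\sum_{i:\,X_i\notin D_n}\kappa_iH(X_i,\varepsilon_i).$$

**Theorem 3.1.** *Under (A1)–(A5) and (A7),*

$$\Psi_n(\theta_g)=\frac1n\sum_{i=1}^n\{\psi(X_i)-E\psi(X)\}+\beta_n+\tau_n+o_p(n^{-1/2}).$$

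*Proof.* On $\Omega_n$ we have $\Psi_n(\theta_g)=n^{-1}\sum_iH_n^*(X_i,\varepsilon_i)+\tau_n$. Put

$$Z=\sum_{i=1}^n\{H_n^*(X_i,\varepsilon_i)-\psi(X_i)\},\qquad Z_1=\sum_{i=2}^n\{H_n^*(X_i,\varepsilon_i-d_i)-\psi(X_i)\}.$$

It suffices to show that $E|Z-EZ|^2=o(n)$. The variable $Z_1$ does not depend on $X_1$, and by (3.6),

$$Z-Z_1=H_n^*(X_1,\varepsilon_1)-\psi(X_1)+U_n(b)+O\big(\eta\,U_n(m)\big).$$

By (3.6) with $s=0$ and Lemma 3.1(i),

$$E|H_n^*(X_1,\varepsilon_1)-\mathbb 1_{D_n}(X_1)a(X_1)|^2\le c(\nu/\gamma)Em^2(X)\to0.$$

Together with Lemma 3.1(iii), this gives

$$Z-Z_1\to a(X_1)-\psi(X_1)+b(X_1)=0\quad\text{in mean square}.$$

By symmetry and the Efron–Stein inequality, $E|Z-EZ|^2\le nE|Z-Z_1|^2=o(n)$. □

**Lemma 3.2.** *Assume (A1)–(A7). If (S1) and (S2) hold, then $\beta_n=o(n^{-1/2})$ and $\tau_n=o_p(n^{-1/2})$. At the model, the assertion about $\tau_n$ needs neither condition.*

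*Proof.* Let $e_n=\nu\int_{D_n^*}m\,dx$. Since $h^2\int_{D_n^*}m\,dx\le4h^2Em(X)/\gamma$, conditions (A5) and (S1) give $e_n=o(n^{-1/2})$. By (3.5), $|H_n^*(x,t)-a-bt|\le cmt^2$ on $D_n$. Lemma 3.1(i), the identity $Ea(X)=0$ and (S2) then yield

$$|\beta_n|\le\int_{D_n^c}|a|g\,dx+ce_n=o(n^{-1/2}).$$

For the tail term, let $|t|\le1/2$. By (3.3), $|H(x,t)|\le2(|a|+|\psi||t|+cwt^2)$. Where $\delta\le1$, we have $|\psi|\le2A'(\delta)|\nabla f|/g$. Where $\delta>1$, the residual $\delta_{\theta_g,-|t|}$ is nonnegative, so (3.3) gives

$$0\le A(\delta_{\theta_g,-|t|})\le A(\delta)-A'(\delta)(1+\delta)|t|+c(1+\delta)^{2-\alpha}t^2.$$

Multiplying by $|\nabla f|/g$ shows that $|\psi||t|\le|a|+cwt^2$ there. Hence, by Lemma 3.1, (A6) and (S2),

$$E[|\tau_n|\mathbb 1_{\Omega_n}]\le c\int_{D_n^c}\{|A(\delta)+1|+A'(\delta)\}|\nabla f|\,dx+ce_n=o(n^{-1/2}).$$

At the model $|H(x,t)|\le c|u(x)|$. The same expectation is then at most $c\int_{D_n^c}|\nabla f|\,dx$, which is $o(n^{-1/2})$ by (A6). □

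### 3.3. The Derivative and the Root

Assumption (A8) bounds the mean of $Q_\theta=A'(\delta_\theta)|u_\theta|^2$ only for each $\theta$ separately. The next lemma supplies an envelope by a standard Riccati blow-up argument. It is unnecessary if that part of (A8) is read with a supremum inside the integral.

**Lemma 3.3.** *Assume (A1), (A2) and (A8), and let the closed ball of radius $2R$ about $\theta_g$ lie in the interior of $\Theta_0$. Then $\sup_{|\theta-\theta_g|\le R}Q_\theta\in L^1(G)$.*

*Proof.* Let $F\in L^1(G)$ be the second envelope plus $M$ times the fourth. Fix $x$ with $F(x)<\infty$. From

$$\nabla u_\theta=\nabla_2f_\theta/f_\theta-u_\theta u_\theta^\top,\qquad\nabla\delta_\theta=-(1+\delta_\theta)u_\theta$$

and (A1), we get $|\nabla Q_\theta+2Q_\theta u_\theta|\le2F|u_\theta|$.

Suppose that $Q_\theta>2F$ at a point within distance $R$ of $\theta_g$. Starting there, follow the unit speed path $\dot\theta=-u_\theta/|u_\theta|$. As long as $Q_\theta>2F$,

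$$\frac d{ds}Q_\theta\ge2(Q_\theta-F)|u_\theta|>0,\qquad\frac d{ds}|u_\theta|\ge\Big(1-\frac F{Q_\theta}\Big)|u_\theta|^2\ge\frac12|u_\theta|^2.$$

Both quantities increase, so the path and these inequalities continue for time $R$. The positive quantity $1/|u_\theta|$ decreases at rate at least $1/2$, so $|u_\theta|\le2/R$ at the starting point.

Thus $|\nabla\ln Q_\theta|\le3|u_\theta|\le6/R$ wherever $Q_\theta>2F$ in the ball of radius $R$. Integrating along radii gives $Q_\theta\le e^6\max(2F,Q_{\theta_g})$ on that ball, and this bound is integrable. □

**Lemma 3.4.** *Under (A1)–(A5), (A8) and (S3), there are constants $\rho(r)$, tending to $0$ as $r\downarrow0$, such that for each small $r$,*

$$\limsup_{n\to\infty}\ \sup_{|\theta-\theta_g|\le r}|\nabla\Psi_n(\theta)-B|\le\rho(r)\quad\text{almost surely}.$$

*Proof.* The derivative of $H_\theta$ in $\theta$ is

$$J_\theta(x,t)=\frac{A(\delta_{\theta,t})+1}{(1+t)g}\nabla_2f_\theta-A'(\delta_{\theta,t})u_\theta u_\theta^\top.$$

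It is continuous in $(\theta,t)$, and $EJ(X,0)=B$ by (3.1).

We check that it has an integrable bound for $|\theta-\theta_g|\le R$ and $|t|\le\min\{1/2,g(x)^{1/2}\}$. For the second term, use (3.2), the fourth envelope and Lemma 3.3. For the first term there are two cases.

- Where $\delta_\theta>0$, monotonicity gives $|A(\delta_{\theta,t})+1|\le c+A(2\delta_\theta+1)$. The first envelope and (S3) suffice.
- Where $\delta_\theta\le0$, we have $(1+\delta_\theta)t^2/g\le1$. By (3.3), the first three envelopes suffice.

Now define

$$\omega_r(x)=\sup|J_\theta(x,t)-J(x,0)|+|J(x,0)|\,\mathbb 1\{g(x)<r\},$$

with the supremum over $|\theta-\theta_g|\le r$ and $|t|\le\min\{r,g(x)^{1/2}\}$. By dominated convergence, $\rho(r):=E\omega_r(X)\to0$.

Since $\eta\le g^{1/2}$ on $D_n^*$, on $\Omega_n$ we have $|\kappa_iJ_\theta(X_i,\varepsilon_i)-J(X_i,0)|\le\omega_r(X_i)$ once $\eta,\gamma\le r$. By the Borel–Cantelli lemma, $\Omega_n$ almost surely occurs for all large $n$. The strong law, applied to $\omega_r(X_i)$ and $J(X_i,0)$, completes the proof. □

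**Theorem 3.2 (Theorem 3.4 of KB, corrected).** *Assume (A1)–(A9) and (S3).*

*(a) There is a sequence $\hat\theta_n$ such that, almost surely, $\Psi_n(\hat\theta_n)=0$ for all large $n$ and $\hat\theta_n\to\theta_g$.*

*(b) If (S1) and (S2) hold, then*

$$n^{1/2}(\hat\theta_n-\theta_g)\xrightarrow{\mathcal L}N(0,B^{-1}VB^{-1}).\tag{3.7}$$

*(c) Whenever $\tau_n=o_p(n^{-1/2})$, and in particular at the model, (3.7) holds if and only if $n^{1/2}\beta_n\to0$.*

*Proof.* On $\Omega_n$, once $\eta,\gamma\le r$, inequality (3.5) gives

$$|\kappa_iH(X_i,\varepsilon_i)-a(X_i)|\le c\,m(X_i)\big(r+\mathbb 1\{g(X_i)<r\}\big).$$

Applying the strong law and letting $r\downarrow0$, we get $\Psi_n(\theta_g)\to Ea(X)=0$ almost surely.

Fix a small $r$ with $|B^{-1}|\rho(r)<1/2$, and consider the map $\theta\mapsto\theta-B^{-1}\Psi_n(\theta)$ on the ball $|\theta-\theta_g|\le r$. Almost surely, for large $n$, it is Lipschitz with constant $1/2$ and moves the centre by at most $r/2$. It therefore has a unique fixed point $\hat\theta_n$ in the ball, which is measurable as a limit of iterates. (Set $\hat\theta_n=\theta_g$ when these properties fail.) The fixed point is a zero of $\Psi_n$, and $|\hat\theta_n-\theta_g|\le2|B^{-1}\Psi_n(\theta_g)|\to0$. This proves (a).

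Let $B_n$ be the average of $\nabla\Psi_n$ over the segment from $\theta_g$ to $\hat\theta_n$. By Lemma 3.4, almost surely,

$$B_n\to B\qquad\text{and, for large }n,\qquad\hat\theta_n-\theta_g=-B_n^{-1}\Psi_n(\theta_g).\tag{3.8}$$

So (3.7) is equivalent to $n^{1/2}\Psi_n(\theta_g)\xrightarrow{\mathcal L}N(0,V)$. If $\tau_n=o_p(n^{-1/2})$, Theorem 3.1 and the central limit theorem give $n^{1/2}\{\Psi_n(\theta_g)-\beta_n\}\xrightarrow{\mathcal L}N(0,V)$. A deterministic shift preserves this limit exactly when it tends to zero. With Lemma 3.2, this proves (c) and (b). □

**Remark 3.3** Under the conditions of (b), the proof gives the representation

$$n^{1/2}(\hat\theta_n-\theta_g)=-B^{-1}n^{-1/2}\sum_{i=1}^n\{\psi(X_i)-E\psi(X)\}+o_p(1).$$

At the model, $\psi=u$ and $V=-B$ is the Fisher information, so the estimator is first order efficient.

**Remark 3.4** Since the fixed point is unique, any consistent sequence of zeros equals $\hat\theta_n$ with probability tending to one. If (3.7) fails for $\hat\theta_n$, it therefore fails for every choice of zeros.

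## 4. Counterexamples

In both examples $g$ is the standard normal density, $K$ is the Epanechnikov kernel, $\gamma=1/\ln n$, and $\Theta$ is a small closed interval about $0$. The ratio $f_\theta/g$ is affine in $\theta$ with bounded coefficients, and is bounded away from zero. The function $A''$ is bounded. Hence (A1) holds with $\alpha=0$, and (A2)–(A4), (A7), (A8), (S3) and the last part of (A6) are immediate. In fact (A6) and (A7) will hold at every $\theta\in\Theta$.

### 4.1. A Small Bandwidth

Take Pearson's disparity, for which $A(\delta)=\delta+\delta^2/2$, and let

$$f_\theta=g(1+\theta s),\qquad s=\frac{\mathbb 1_{[0,1]}-\mathbb 1_{(1,2]}}{g}.$$

Then $\int sg\,dx=0$ and $\int s\,dx<0$. The model is correct, with $\theta_g=0$ and $V=-B=Es^2(X)>0$. The integrals in (A6) and (S2) vanish for large $n$. Assumption (A5) holds for $h=n^{-\lambda}$ with any $\lambda\in(1/4,1)$. Thus (A1)–(A9), (S2) and (S3) all hold.

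Here $b=0$ and $H(x,t)=s(x)\{1+t^2/(2+2t)\}$, so

$$\beta_n=E\left[\frac{s(X_1)\,\bar\varepsilon_1^{\,2}}{2(1+\bar\varepsilon_1)}\right].$$

We have $EK_h^2(x-X)=h^{-1}g(x)\int K^2+O(1)$ and $\nu^2=o(1/(nh))$. Therefore, uniformly on $[0,2]$,

$$E[\varepsilon_1^2\mid X_1=x]=\frac{\int K^2+o(1)}{nh\,g(x)}.$$

In $\beta_n$, replacing $1+\bar\varepsilon_1$ by $1$ costs $O(\eta/(nh))$. Replacing $\bar\varepsilon_1^{\,2}$ by $\varepsilon_1^2$ then costs $O(h^{-2}P(\Omega_n^c))$. Hence

$$\beta_n=\frac{\int K^2\int s\,dx+o(1)}{2nh}.$$

By Theorem 3.2(c), the limit law (3.7) holds exactly when $\lambda<1/2$. This is also exactly when (S1) holds. For $1/2\le\lambda<1$, the printed theorem fails.

### 4.2. Trimming Off the Model

Let $h=n^{-1/3}$, so that (A5) and (S1) hold. Choose a smooth, odd, nondecreasing $A$ with $A'(0)=1$ and $A(\delta)=1/8$ for $\delta\ge1/4$. It arises from the convex function $C$ with $C''(\delta)=A'(\delta)/(1+\delta)$.

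Divide the line, from left to right, into intervals $I_1,I_2,I_3$ of probability $1/3$ each, and put

$$f_\theta=g\,\big\{(\tfrac32+\theta)\mathbb 1_{I_1}+(1-2\theta)\mathbb 1_{I_2}+(\tfrac12+\theta)\mathbb 1_{I_3}\big\}.$$

For small $\theta$, $A(\delta_\theta)$ equals $-1/8$ on $I_1$ and $1/8$ on $I_3$, and $A'(\delta_\theta)$ vanishes on both. The first two integrals in (A6) are therefore zero for large $n$, the first by symmetry.

The disparity has derivative $\frac23A(2\theta/(1-2\theta))$, so $\theta_g=0$. Also $\psi=-2\cdot\mathbb 1_{I_2}$, $V=8/9$ and $B=-4/3$. Thus (A1)–(A9), (S1) and (S3) all hold.

The function $a$ takes the values $7/8$, $-2$ and $9/8$ on the three intervals. On $\Omega_n$, no observation in $I_2$ is trimmed and every observation outside $D_n^*$ is trimmed. By (3.5),

$$\Psi_n(0)\le\frac1n\sum_ia(X_i)+\frac cn\sum_i\mathbb 1_{D_n^*}(X_i)|\varepsilon_i|-\frac7{8n}\#\{i:X_i\notin D_n^*\}.$$

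The first term is $O_p(n^{-1/2})$. The second is $O_p(n^{-1/3}(\ln n)^{1/2})$ by Lemma 3.1(i). The count is binomial, and by Mills' ratio its success probability is at least $\gamma^2=(\ln n)^{-2}$ for large $n$. Hence $n^{1/2}\Psi_n(0)\to-\infty$ in probability. By (3.8), $n^{1/2}|\hat\theta_n|\to\infty$ in probability, so (S2) cannot be dropped either.

## 5. Conclusions

One deletion argument linearizes the MDWL estimating function over the whole bandwidth range allowed by KB. Under their assumptions and (S3), a strongly consistent root always exists. Its limit law is the asserted one when the two explicit terms $\beta_n$ and $\tau_n$ are negligible, which (S1) and (S2) ensure.

The tail assumption inherited from KB remains restrictive. In the normal location model, (A6) requires $\gamma=o(n^{-1/2})$, which (A5) excludes. Theorem 3.1 and Theorem 3.2(a) do not use (A6), so extending the limit law to such models requires only finer estimates of $\beta_n+\tau_n$.

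## References

Beran, R. (1977). Minimum Hellinger distance estimates for parametric models. *Ann. Statist.*, 5(3):445–463.

Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford University Press.

Cattaneo, M. D. and Jansson, M. (2018). Kernel-based semiparametric estimators: small bandwidth asymptotics and bootstrap consistency. *Econometrica*, 86(3):955–995.

Delyon, B. and Portier, F. (2016). Integral approximation by kernel smoothing. *Bernoulli*, 22(4):2177–2208.

Foutz, R. V. (1977). On the unique consistent solution to the likelihood equations. *J. Amer. Statist. Assoc.*, 72(357):147–148.

Kuchibhotla, A. K. and Basu, A. (n.d.). A minimum distance weighted likelihood method of estimation. Manuscript, Interdisciplinary Statistical Research Unit, Indian Statistical Institute, Kolkata.

Kuchibhotla, A. K. and Basu, A. (2017). On the asymptotics of minimum disparity estimation. *TEST*, 26(3):481–502.

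Lewbel, A. (1997). Semiparametric estimation of location and other discrete choice moments. *Econometric Theory*, 13(1):32–51.

Lindsay, B. G. (1994). Efficiency versus robustness: the case for minimum Hellinger distance and related methods. *Ann. Statist.*, 22(2):1081–1114.

Markatou, M., Basu, A., and Lindsay, B. G. (1998). Weighted likelihood equations with bootstrap root search. *J. Amer. Statist. Assoc.*, 93(442):740–750.

Moon, K. R., Sricharan, K., Greenewald, K., and Hero, A. O. (2018). Ensemble estimation of information divergence. *Entropy*, 20(8):560. arXiv:1601.06884.

Tamura, R. N. and Boos, D. D. (1986). Minimum Hellinger distance estimation for multivariate location and covariance. *J. Amer. Statist. Assoc.*, 81(393):223–229.

Yuan, K.-H. and Jennrich, R. I. (1998). Asymptotics of estimating equations under natural conditions. *J. Multivariate Anal.*, 65(2):245–260.
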